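# A VOLUME PROOF OF THE GENERALIZED SCARF LEMMA ON A PRODUCT OF UNIT SIMPLICES

Claude

*Autonomous unpublished manuscript*

This paper concerns a lemma of van der Laan, Talman and Van der Heyden and of Freund. It states that every simplicial subdivision of a product of unit simplices, $S$, contains a complete simplex, however its vertices are labelled with the coordinate indices of $S$. We give a short, self-contained proof. If no simplex were complete, the vertices of the barycentric subdivision could be moved, each within its own face of $S$, so that all full dimensional simplices become flat. But the total signed volume is affine in each displacement separately and has a local maximum at the initial position, so it is constant. The proof uses no path following, parity count or fixed point theorem. It establishes existence and does not provide an algorithm.

*Key words.* Simplicial subdivision, general labelling, complete simplex, signed volume, nonlinear complementarity problem.

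## 1. Introduction.

Let $S=S^{n_1}\times\cdots\times S^{n_N}$, where $S^d=\{y\in R^{d+1}_+\mid\sum_h y_h=1\}$, and let $n=\sum_j n_j$ be the dimension of $S$. The coordinates of the $j$th factor are indexed by $I_j=\{(j,1),\dots,(j,n_j+1)\}$. We put $I=\bigcup_j I_j$ and often write $k$ for an element $(j,h)$ of $I$. Suppose that each vertex of a simplicial subdivision of $S$ carries a label from $I$. A simplex is complete if, for some $j$, every index in $I_j$ either labels one of its vertices or belongs to a coordinate that vanishes on it.

Complete simplices approximate solutions of the nonlinear complementarity problem (NLCP) on $S$. In this problem one is given a continuous function $z:S\to R^I$ with $x_j'z_j(x)=0$ for all $x$ and $j$, and one seeks a point at which $z(x)\le0$. Equilibria of exchange economies and of finite games are examples.

Sperner [15] and Scarf [14] considered a single simplex, with a condition on the labels along its boundary. Lüthi [10] worked with complete simplices in order to drop that condition. Van der Laan and Talman [7] kept a boundary condition and passed to products of simplices.

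The existence of a complete simplex for an arbitrary labelling of a product is the main theoretical result of van der Laan, Talman and Van der Heyden [8], and was obtained independently by Freund [3]. Both proofs follow a path of simplices of varying dimension. One must say how the path continues whenever it meets a new label, enters a face or leaves one, and then verify that these rules fit together. More general results for polytopes are given by Freund [4] and by van der Laan, Talman and Yang [9]. The lemma can also be deduced quickly from Brouwer's theorem, but this only moves the difficulty into that theorem.

For a single simplex, Ivanov [6, Theorem 1.9] replaces the path by a computation with chains modulo 2 in an enlarged complex. He also gives a double counting proof of a related theorem on linear orders [5]. Like path following, these arguments match simplices across common facets and across faces of different dimensions.

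A different method is due to McLennan and Tourky [11], who prove Sperner's lemma by sliding each vertex toward the corner named by its label. For small times the simplices still form a subdivision, so their total signed volume, a polynomial in time, is constant. Milnor [12] and Rogers [13] had used such polynomials in analytic proofs of Brouwer's theorem, and Duliński [2] applies the method to further labelling problems. The boundary condition is what keeps the moving vertices in their faces, so the method does not apply as it stands to a general labelling.

In this paper we take the volume polynomial from [11] and make two changes. First, we move the barycentre of each simplex toward a corner of $S$ chosen to *avoid* the labels and the vanishing coordinates of that simplex. Assigning to a barycentre something that its simplex misses is a familiar device in combinatorial topology, and here it supplies the boundary condition. Second, we give every vertex its own time parameter. We then need not show that the moved simplices still cover $S$. It is enough that they stay in $S$ and do not overlap. We are not aware of an earlier use of this one-sided argument.

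The resulting proof has no case distinctions, no induction and no rules for passing between faces. It does not even use the fact that a facet belongs to at most two simplices. Apart from the barycentric subdivision, it needs only the determinant formula for volume. It covers every subdivision and every labelling, but it does not replace the restart algorithm of [8] as a means of computation.

The paper is arranged as follows. §2 states the lemma and derives its usual consequences. §3 gives the volume argument, and §4 applies it to prove the lemma. These two sections are the entire proof. §5 treats other polytopes and vector labels.

## 2. Theoretical results.

A simplicial subdivision $G$ of $S$ is a finite collection of nonempty simplices with union $S$, which contains the nonempty faces of its members, and in which any two members are disjoint or meet in a common face. A labelling is any function $l$ from the vertices of $G$ to $I$. The definitions and statements of this section are those of [8].

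**2.1. DEFINITION.** For $\sigma\in G$, let $L(\sigma)$ be the set of labels of the vertices of $\sigma$, and let $I(\sigma)=\{k\in I\mid x_k=0\text{ for all }x\in\sigma\}$.

**2.2. DEFINITION.** A simplex $\sigma\in G$, of any dimension, is *$j$-complete* if $I_j\subset L(\sigma)\cup I(\sigma)$. It is *complete* if it is $j$-complete for some $j$.

**2.3. LEMMA** (Generalized simplicial Scarf lemma on $S$). *For every simplicial subdivision $G$ of $S$ and every labelling of its vertices by elements of $I$, some simplex of $G$ is complete.*

The proof is given in §4. The next two results follow from the lemma as in [8].

**2.4. THEOREM** (Generalized Scarf lemma on $S$). *Let $C_k$, $k\in I$, be closed, possibly empty, sets with union $S$. There are a point $x\in S$ and an index $j$ such that $x\in C_k$ for every $k\in I_j$ with $x_k>0$.*

PROOF. Take subdivisions with mesh tending to zero, and label each vertex with the index of a set containing it. Lemma 2.3 gives a complete simplex in each. Along a subsequence these simplices are $j$-complete for one $j$ and converge to a point $x$. If $k\in I_j$ and $x_k>0$, then eventually $k$ is not in their index sets, so they have a vertex in $C_k$. As $C_k$ is closed, $x\in C_k$. ∎

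**2.5. COROLLARY.** *If $z:S\to R^I$ is continuous and $x_j'z_j(x)=0$ for all $x$ and $j$, then $z(x)\le0$ for some $x\in S$.*

PROOF. Apply Theorem 2.4 to $C_k=\{x\in S\mid z_k(x)=\max_{i\in I}z_i(x)\}$. For the resulting $x$ and $j$ we have $\max_{i\in I}z_i(x)=x_j'z_j(x)=0$. ∎

## 3. Moving the vertices of a subdivision.

In this section we show that a subdivision cannot be flattened by moving each vertex within its own face of $S$. The statement is a weak form of the polytopal Sperner lemma [1], and we prove it from scratch. Volumes and determinants are computed in fixed orthonormal coordinates of the $n$-dimensional affine hull of $S$.

**3.1. LEMMA.** *Let $H$ be a simplicial subdivision of $S$. To each vertex $w$ of $H$ assign a point $p(w)\in S$ such that $p_k(w)=0$ whenever $w_k=0$. Then $H$ has an $n$-simplex, with vertices $w^0,\dots,w^n$, for which $p(w^0),\dots,p(w^n)$ are affinely independent.*

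PROOF. Give each vertex $w$ its own real variable $t_w$. For $t=(t_w)$, put $w(t)=w+t_w(p(w)-w)$ and

$$
V(t)=\sum\pm\frac1{n!}\det\begin{bmatrix}1&\cdots&1\\ w^0(t)&\cdots&w^n(t)\end{bmatrix}. \tag{3.1}
$$

The sum runs over the $n$-simplices of $H$, and each sign is fixed so that the term is positive at $t=0$. Thus $V(0)=\operatorname{vol}S$. A variable occurs in at most one column of each determinant, so $V$ is a polynomial of degree at most one in each variable.

*The polynomial $V$ has a local maximum at $0$.* Let $t$ be close to $0$, with entries of either sign. Let $g$ be the map on $S$ that sends each vertex $w$ to $w(t)$ and is affine on each simplex of $H$. The zero coordinates of $w$ remain zero and the positive ones remain positive. Hence $w(t)\in S$, and $g(S)\subset S$ by convexity.

The displacement $u(x)=g(x)-x$ is affine on each simplex and linear in $t$. For small $t$ it therefore satisfies
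$$\|u(x)-u(y)\|\le\tfrac12\|x-y\|$$
on each of the finitely many simplices. The same inequality follows for all $x,y\in S$ by cutting the segment $[x,y]$ into pieces that lie in single simplices. So $g$ is one-to-one, and the moved $n$-simplices lie in $S$ without overlapping. The terms of (3.1), being still positive, are their volumes. Hence $V(t)\le\operatorname{vol}S=V(0)$.

*The polynomial $V$ is constant.* If not, choose among its nonconstant terms one with the fewest variables, say $c\prod_{w\in A}t_w$ with $c\ne0$. Setting all variables outside $A$ to zero leaves
$$V(t)=V(0)+c\prod_{w\in A}t_w.$$
For suitable signs of the $t_w$ this exceeds $V(0)$ arbitrarily close to $0$, a contradiction.

Consequently $V(1,\dots,1)=\operatorname{vol}S>0$. Some determinant in (3.1) is therefore nonzero at $t=(1,\dots,1)$, where $w(t)=p(w)$. ∎

## 4. The proof for general labellings on $S$.

Recall that the barycentric subdivision of $G$ has as its vertices the barycentres $b(\sigma)$, $\sigma\in G$. Its $n$-simplices are spanned by $b(\sigma_0),\dots,b(\sigma_n)$, where $\sigma_0\subset\cdots\subset\sigma_n$ are simplices of $G$ and $\dim\sigma_i=i$.

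PROOF OF LEMMA 2.3. Suppose that no simplex is complete. Given $\sigma\in G$, we can then choose in each $I_j$ an index outside $L(\sigma)\cup I(\sigma)$. Let $p(\sigma)$ be the corner of $S$ whose $N$ chosen coordinates equal $1$. Then

$$
p_k(\sigma)=0\quad\text{for all }k\in L(\sigma)\cup I(\sigma). \tag{4.1}
$$

Let $H$ be the barycentric subdivision of $G$, and assign $p(\sigma)$ to the vertex $b(\sigma)$. If $b_k(\sigma)=0$ then $k\in I(\sigma)$, so by (4.1) the hypothesis of Lemma 3.1 holds.

Now take any $n$-simplex of $H$, given by a chain $\sigma_0\subset\cdots\subset\sigma_n$. The label $k$ of the vertex $\sigma_0$ belongs to every $L(\sigma_i)$. By (4.1), the $n+1$ points $p(\sigma_0),\dots,p(\sigma_n)$ all satisfy $x_k=0$. They lie in a proper affine subspace of the affine hull of $S$ and are therefore affinely dependent. This contradicts Lemma 3.1. ∎

## 5. Other polytopes and vector labelling.

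The product structure of $S$ served only to produce the points in (4.1). The same proof therefore gives the following statement, of the type studied in [4] and [9].

**5.1. THEOREM.** *Let $P$ be a convex polytope of positive dimension. Label each vertex of a simplicial subdivision of $P$ with an arbitrary facet of $P$. Then there is a simplex $\sigma$ such that the facets labelling its vertices, together with the facets containing $\sigma$, have no common point.*

PROOF. Otherwise let $p(\sigma)$ be such a common point for each $\sigma$. Describe $P$ in its affine hull by affine inequalities $a_k(x)\ge0$, one for each facet. Repeat §§3 and 4 with $a_k(x)$ in place of the coordinate $x_k$. ∎

Complete simplices in the vector labelling sense of [8, §5] exist as well. Let $e\in R^I$ be the vector of ones.

**5.2. COROLLARY.** *Let $M>0$, and let each vertex $y$ of a simplicial subdivision of $S$ carry a strictly positive vector $l(y)\in R^I$. There are a simplex $\sigma$ with vertices $y^i$, an index $j$, numbers $\lambda_i\ge0$ and a vector $\mu\ge0$ such that $\sum_i\lambda_il(y^i)+\mu=Me$ and $\mu_k=0$ for all $k\in I_j\setminus I(\sigma)$.*

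PROOF. Extend $l$ affinely over each simplex, and apply Theorem 2.4 to $C_k=\{x\in S\mid l_k(x)=\max_{i\in I}l_i(x)\}$. This gives $x$ and $j$. Let $\beta>0$ be the largest entry of $l(x)$, and let $\sigma$ contain $x$ in its relative interior, with barycentric coordinates $\alpha_i$. Put $\lambda_i=M\alpha_i/\beta$ and $\mu=Me-(M/\beta)l(x)\ge0$. If $k\in I_j\setminus I(\sigma)$ then $x_k>0$, so $l_k(x)=\beta$ and $\mu_k=0$. ∎
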